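# How Many Words Should Be Masked? The Exact Threshold for Self-supervised Topic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

On data generated by a topic model, learning to predict $t$ masked words exposes the posterior moments of degree at most $t$ to linear probes. Topic inference, however, asks for the whole posterior. We determine how many words must be masked to obtain it. With $n$ visible words and $t\sim s\sqrt n$, we compute the exact limit of the best error of a linear probe, for every full-rank topic matrix and every prior with a continuous positive density. The limit has a threshold at $t=\sqrt{n\chi}$, where $\chi$ is the $\chi^2$-information between a word and its topic. The transition has width $O(\sqrt n)$, whatever the number of topics. Probes that do not use the prior approach the optimal error. We also give a finite-length guarantee for arbitrary priors, and we transfer all the results to contrastive learning.

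## 1 Introduction

Masked language models such as BERT (Devlin et al., 2019) are trained to fill in hidden words, and their representations are often evaluated with linear probes. Topic models offer a setting where one can say exactly what such a probe sees. Luo et al. (2023), building on Tosh et al. (2021a), showed that predicting $t$ words makes the posterior mean of every degree-$t$ polynomial of the topic proportions linear in the representation. Their result holds under any prior.

Does self-supervised learning then solve topic inference? Luo et al. define that problem as computing the posterior *distribution*, while their guarantees concern moments. A longer document has a narrower posterior, which takes more moments to reproduce linearly. So how many words should be masked, and how does the answer depend on the topics and the prior?

We answer this question exactly for long documents, model by model. With topic-word matrix $A$ and topic proportions $w$, the deciding quantity is

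$$\chi(w)=\sum_{i,k}\frac{w_kA_{ik}^2}{(Aw)_i}-1. \tag{1}$$

A linear probe recovers the part of the posterior located at $w$ if $t$ exceeds $\sqrt{n\chi(w)}$ by a large multiple of $\sqrt n$. If $t$ falls short by that much, it does essentially no better than outputting zero. For $K$ topics with disjoint vocabularies, the threshold is $\sqrt{n(K-1)}$.

### 1.1 Related Works

**Self-Supervised Learning in Topic Models** The closest works are Luo et al. (2023) and Tosh et al. (2021a). The latter note that the Stone–Weierstrass theorem extends the polynomial guarantee to any fixed continuous target. This gives no bound on $t$ that is uniform over targets, and no lower bound. Other analyses assume that the two views are redundant for the label (Tosh et al., 2021b) or nearly independent given it (Lee et al., 2021). We only assume that the label depends on the document through $w$.

**The Amount of Masking** Wettig et al. (2023) study the masking rate empirically. Li et al. (2024) show that masking more improves the statistical efficiency of parameter estimation. Our threshold concerns what the representation can express, so it persists with unlimited data.

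**Approximation Theory** The scale $\sqrt n$ is familiar from the approximation of $z^n$ (Newman and Rivlin, 1976). It also appears for symmetric distributions on bits, where equal $t$-wise marginals force close $n$-wise marginals for $n$ up to roughly $t^2$ (Bogdanov et al., 2019; see also Williamson, 2026). Those results concern one variable, and do not treat a prior or a topic matrix. Passing from polynomials to band-limited functions in a scaling limit goes back to Bernstein (see Ganzburg, 2008). Our limit is the $L^1$ distance from a Gaussian to band-limited functions, which Carneiro et al. (2013) computed in dimension one. We locate its threshold in every dimension and for every covariance.

### 1.2 Outline

Section 2 sets up the problem. Sections 3 and 4 state the results for the reconstruction-based and contrastive objectives, and Section 5 evaluates them on examples. The proofs are in the appendices.

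## 2 Preliminaries

This section describes the model, the downstream problem and the objectives, and states the result informally.

**Notation** We write $|\cdot|$ for the Euclidean norm. We write $\|\cdot\|_1$ for the $\ell_1$ norm of a vector, the $L^1$ norm of a function and the total variation norm of a signed measure. The density of $\mathcal N(0,J^{-1})$ is $\gamma_J$, and $\Phi$ is the standard normal distribution function. The *spectrum* of $F$ is the support of $\hat F(\xi)=\int F(h)e^{-i\langle\xi,h\rangle}dh$. The class $\mathcal B_s$ consists of the integrable functions with spectrum in $\{|\xi|\le s\}$. Squares, square roots and quotients of vectors are entrywise.

### 2.1 Topic Models

There are $K\ge2$ topics, and we set $d=K-1$. The columns of $A\in\mathbb R^{V\times K}$ are the word distributions of the topics. Throughout, $A$ has rank $K$, and words that never occur are removed. Proportions $w$ are drawn from a prior $\mu$ on the simplex, and the words are then i.i.d. from $Aw$. We write $x$ for the $n$ visible words and $\mu_x$ for the posterior.

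**Definition 2.1 (Regular Prior).** A prior is *regular* if it has a density that is continuous and positive on the open simplex.

The density may be unbounded. Latent Dirichlet Allocation (LDA) is regular for all parameters, and so is the Correlated Topic Model (CTM) with a nonsingular covariance.

### 2.2 Semi-supervised Learning Setup

**Definition 2.2 (Linear Topic Inference).** A *probe* for a representation $f$ assigns a finite signed measure $\Theta_y$ on the simplex to each coordinate $y$ of $f$. Its error is

$$\mathbb E_x\Big\|\mu_x-\sum_y f(x)_y\,\Theta_y\Big\|_1 .$$

The zero probe has error $1$.

The best error also has a downstream meaning. Consider a label with finitely many classes and class probabilities $\pi_j(w)$. Its best linear prediction has error

$$\inf_\theta\ \mathbb E_x\sum_j\big|\mathbb E[\pi_j(w)\mid x]-\theta_j^\top f(x)\big|. \tag{2}$$

For the representations below, the best probe error equals the supremum of (2) over all labels (Lemma A.1).

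### 2.3 Self-supervised Learning

**Reconstruction-Based Objective** The learner predicts the joint distribution of $t$ masked words from $x$ under the cross-entropy loss. The minimizer is

$$f_t(x)=\mathbb E[(Aw)^{\otimes t}\mid x].$$

Let $\mathcal P_t$ be the polynomials of degree at most $t$ on the simplex. The entries of $(Aw)^{\otimes t}$ span $\mathcal P_t$. So the linear functions of $f_t$ are exactly the functions $\mathbb E[p(w)\mid x]$ with $p\in\mathcal P_t$ (Luo et al., 2023, Theorem 3.1). We write $\mathrm{Err}(n,t)$ for the infimum of the error over all probes for $f_t$.

**Theorem 2.3 (Informal).** *For a regular prior and long documents,*

$$\mathrm{Err}(n,t)\approx\mathbb P_{w\sim\mu}\big(t<\sqrt{n\chi(w)}\big),$$

*up to a shift of $O(\sqrt n)$ in $t$.*

**Contrastive Objective** The learner decides, under the square loss, whether a $t$-word document $l$ shares its proportions with $x$ or is independent of $x$. The two cases are equally likely. Let $g(x,l)$ be the odds of the first case under the minimizer. The representation lists $g(x,l)$ over a set of landmark documents $l$. It obeys the same law as $f_t$.

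## 3 Guarantees for the Reconstruction-Based Objective

We first identify the limiting error and then locate its threshold. For $w$ in the open simplex, put $v=\sqrt w$ and

$$B_{ik}=A_{ik}\sqrt{w_k/(Aw)_i}.$$

Then $Bv=\sqrt{Aw}$ and $B^\top Bv=v$. Let $J(w)$ be the restriction of $B^\top B$ to $v^\perp\cong\mathbb R^d$. Full rank and the Cauchy–Schwarz inequality give $0\prec J(w)\preceq I$, and (1) says that $\operatorname{tr}J(w)=\chi(w)$. Define

$$\Psi(J,s)=\inf_{F\in\mathcal B_s}\|\gamma_J-F\|_1 .$$

**Theorem 3.1 (Main Result).** *Fix $A$ and a regular prior $\mu$. If $n\to\infty$ and $t/\sqrt n\to s\in(0,\infty)$, then*

$$\mathrm{Err}(n,t)\longrightarrow\mathbb E_{w\sim\mu}\,\Psi(J(w),s).$$

*Moreover, fix $\epsilon>0$ and a compact subset $U$ of the open simplex. There is one sequence of probes, chosen without reference to the prior, whose error has limit superior at most $\mathbb E_\mu\Psi(J(w),s)+\epsilon+\mu(U^c)$ for every regular $\mu$.*

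Thus the obliviousness that Luo et al. emphasize extends from moments to the whole posterior, at no asymptotic cost.

To see where the formula comes from, magnify the unit sphere around $\sqrt w$ by $2\sqrt n$. The document then looks like one Gaussian observation with precision $J(w)$, and a bounded element of $\mathcal P_t$ looks like a function with frequencies at most $s$. The difficulty in the lower bound is that a probe may use enormous polynomials whose contributions cancel. We show that this does not help.

**The threshold** The next result shows that the trace of $J$ decides where $\Psi$ drops from one to zero.

**Theorem 3.2 (Sharp Threshold).** *Let $0\prec J\preceq I$ in any dimension. Put $\tau=\operatorname{tr}J$ and $\sigma^2=\operatorname{tr}J^2$. There is an absolute constant $C$ such that the following hold for $s>0$ and $b\ge1$.*

*(a) If $s\ge\sqrt\tau+b$, then $\Psi(J,s)\le2e^{-b^2/4}$.*

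*(b) If $s\le\sqrt\tau-b$, then $\Psi(J,s)\ge1-C/b^2$.*

*(c) Along any sequence with $\tau/\sigma^3\to0$ and $(s^2-\tau)/(\sqrt2\sigma)\to y_0$, we have $\Psi(J,s)\to1-\Phi(y_0)$.*

Averaging (a) and (b) over $w$ gives the formal version of Theorem 2.3.

**Corollary 3.3.** *In the setting of Theorem 3.1, for every $b\ge1$,*

$$\mu\{\sqrt\chi\ge s+b\}-\frac C{b^2}\ \le\ \lim\mathrm{Err}(n,t)\ \le\ \mu\{\sqrt\chi>s-b\}+2e^{-b^2/4}.$$

**Finite length and arbitrary priors** Since $\chi\le K-1$, the threshold never exceeds $\sqrt{nK}$. Up to a constant, this many words give the whole posterior at every length and for every prior, including discrete and singular ones.

**Theorem 3.4 (Finite Version).** *For every prior and every integer $M\ge K$, if $t\ge\min\{n,\,901\sqrt{nM}\}$, then $\mathrm{Err}(n,t)\le9e^{-M}$.*

Here the probe may depend on the prior. We have not optimized the constant.

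## 4 Guarantees for the Contrastive Objective

Choose $K$ words whose rows in $A$ are linearly independent. Take one landmark for each multiset of $t$ of these words, and discard those of probability zero. This leaves at most $\binom{t+K-1}{t}$ landmarks.

**Theorem 4.1.** *With these landmarks, the best probe error for the contrastive representation equals $\mathrm{Err}(n,t)$. No other set of landmarks of length $t$ gives a smaller error.*

So the limit, the threshold and the finite-length bound all carry over, with landmark length in place of the number of masked words.

## 5 Examples

**Disjoint topics** If no word belongs to two topics, then $J(w)=I$. The limiting error is $\Psi(I_{K-1},s)$ for LDA, CTM and every other regular prior. For $t\sim\sqrt n(\sqrt K+b)$ with $b\in\mathbb R$, Theorem 3.2(c) gives

$$\lim_{K\to\infty}\lim_{n\to\infty}\mathrm{Err}(n,t)=1-\Phi(\sqrt2\,b).$$

**Shared stop words** Suppose each topic puts mass $r$ on its own words and mass $1-r$ on a common background distribution over other words. Then $J(w)=rI$, and the threshold is $\sqrt{rn(K-1)}$. This overlap worsens the conditioning of $A$, yet it lowers the number of words to mask, because it widens the posterior.

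**Two topics** In dimension one, the $L^1$ distance from a centered Gaussian density to $\mathcal B_s$ equals the integral of that density against $\operatorname{sgn}\cos(sh)$ (Carneiro et al., 2013, after rescaling). Expanding the square wave gives, for $K=2$,

$$\lim\mathrm{Err}(n,t)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\,\mathbb E_\mu\exp\Big(-\frac{(2j+1)^2s^2}{2\chi(w)}\Big).$$

## 6 Conclusion and Limitations

Masked prediction followed by a linear probe solves topic inference once about $\sqrt{n\chi}$ words are masked, and fails with fewer. The prior only determines how the local error is averaged.

Theorem 3.1 fixes the model and gives no rate in $n$. All the results assume an exact minimizer and put no bound on the norm of the probe. The lower bounds apply only to linear probes. We do not know the best constant in Theorem 3.4.

## A Omitted Proofs in Section 3

Sections A.1 and A.2 contain preparations. We prove Theorem 3.1 in Sections A.3 and A.4, Theorem 3.2 in Section A.5 and Theorem 3.4 in Section A.6.

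We use three classical facts about trigonometric polynomials (see Borwein and Erdélyi, 1995).

- *Bernstein's inequality.* If $R$ has degree $D$, then $\|R'\|_\infty\le D\|R\|_\infty$.
- *Remez's inequality.* If $R$ has degree $D$, then $\|R\|_\infty$ is at most $e^{CD}$ times the maximum of $|R|$ on an arc. Here $C$ depends only on the length of the arc.
- *Fejér's kernel.* The function $S_m(\theta)=\big(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\big)^2$ is a polynomial of degree $m-1$ in $\cos\theta$. It is at most $\min\{1,(\pi/(m\theta))^2\}$ on $[0,\pi]$ and at least $0.9$ on $[0,1/m]$.

### A.1 Reduction to a Pointwise Problem

Let $P_w=(Aw)^{\otimes n}$ be the law of $x$ given $w$. Define

$$Tp=\int p(w)P_w\,\mu(dw),\qquad\mathcal M_t=T\mathcal P_t,\qquad e_n(w)=\operatorname{dist}_{\ell_1}(P_w,\mathcal M_t)\le1 .$$

**Lemma A.1.** *For every prior, $\mathrm{Err}(n,t)=\int e_n\,d\mu$. This is also the supremum of (2) over labels, for $f=f_t$.*

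*Proof.* We have $\mathbb P(x)\,\mathbb E[p\mid x]=(Tp)(x)$. So (2) equals $E_\pi=\sum_j\operatorname{dist}(T\pi_j,\mathcal M_t)$. Integrating each $\pi_j$ against the output of a probe shows that $E_\pi\le\mathrm{Err}(n,t)$.

Partition the simplex into finitely many cells on which $P_w$ varies by at most $\delta$ in $\ell_1$, and let the $\pi_j$ be their indicators. Then $|E_\pi-\int e_n\,d\mu|\le\delta$. Spreading the predicted mass of each cell in proportion to $\mu$ gives a probe with error at most $E_\pi+\delta$. Let $\delta\to0$. ∎

### A.2 Local Coordinates

We identify $w$ with $v=\sqrt w$, which lies in the nonnegative part $\mathbb S_+$ of the unit sphere $\mathbb S\subset\mathbb R^K$. Then $\mathcal P_t$ consists of the polynomials in $v$ of degree at most $2t$ that are even in each coordinate. A regular prior has a density $\rho$ with respect to surface measure, continuous and positive in the interior of $\mathbb S_+$.

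Identify $v^\perp$ with $\mathbb R^d$ by an orthonormal frame that is continuous in $v$. Put $N=2\sqrt n$ and, for interior $v$,

$$v[h]=\frac{v+h/N}{|v+h/N|},\qquad h\in v^\perp .$$

This chart covers $\mathbb S_+$, is $1/N$-Lipschitz and maps lines into great circles. Its Jacobian is $N^{-d}(1+|h|^2/N^2)^{-K/2}$. If $v$ stays in a compact interior set and $v[h]\in\mathbb S_+$, then $|h|\le CN$ and $|v[h]-v|\ge c|h|/N$.

Let $\bar x$ be the vector of empirical word frequencies. With $B$ and $J$ evaluated at $v$, define

$$Z_v=\sqrt n\,J^{-1}B^\top\frac{\bar x-Aw}{\sqrt{Aw}}\in v^\perp .$$

The next lemma is a form of Le Cam's local asymptotic normality.

**Lemma A.2.** *Let $v$ be interior and $J=J(v)$.*

*(a) Let $v_n\to v$. Under $P_{v_n[h]}$, the statistic $Z_{v_n}$ converges in law to $\mathcal N(h,J^{-1})$. For each $r$ there are $C,c>0$ such that $P_{v_n[h]}(|Z_{v_n}|\le r)\le Ce^{-c|h|^2}$ for all large $n$ and all $h$ with $v_n[h]\in\mathbb S_+$.*

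*(b) For every finite signed measure $\nu$ of bounded support, $\|\int P_{v[h]}\,\nu(dh)\|_1\to\|\nu*\gamma_J\|_1$.*

*Proof.* (a) The statistic is a sum of $n$ i.i.d. vectors of size $O(n^{-1/2})$. Under $P_u$ with $u=v_n[h]$, its mean is $\sqrt n(u^2-v_n^2)/v_n$. For fixed $h$, the mean tends to $h$ and the covariance tends to $J^{-1}$, so the central limit theorem applies. For all $h$, the mean has norm at least $\sqrt n|u-v_n|\ge c|h|$. Hoeffding's inequality gives the tail bound.

(b) Under $P_v$ we have (van der Vaart, 1998, Theorem 7.2)

$$\log(P_{v[h]}/P_v)=h^\top JZ_v-\tfrac12h^\top Jh+o_P(1).$$

So finitely many likelihood ratios converge jointly in law to the Gaussian ones. They and their limits are nonnegative with mean one, so they are uniformly integrable. This proves (b) for finitely supported $\nu$. The general case follows by discretizing $\nu$, because the Hellinger bound gives

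$$\|P_{v[h]}-P_{v[h']}\|_1\le2\sqrt n\,|v[h]-v[h']|\le|h-h'|.\qquad∎$$

Note also that $\Psi$ is continuous. Indeed $\Psi(J,s)=\Psi(J/s^2,1)$, and $J\mapsto\gamma_J$ is continuous in $L^1$.

### A.3 Proof of Theorem 3.1: Upper Bound

In the definition of $\Psi$ we may take $F$ real, with $\hat F$ smooth and compactly supported in $\{|\xi|<s\}$. To see this, dilate $F$ slightly and multiply it by a slowly varying Schwartz function with small spectrum. Setting $\hat G=\hat F/\hat\gamma_J$ then gives

$$\Psi(J,s)=\inf_G\|\gamma_J-G*\gamma_J\|_1,$$

where $G$ ranges over real Schwartz functions with spectrum in a ball of some radius $s'<s$.

Fix such a $G$ and a number $\eta>0$ with $s'+K\eta<s$. For $v\in U$, and $u\in\mathbb S$ at angle $\theta$ from $v$, define

$$q_v(u)=N^d\,S_{\lceil\eta N\rceil}(\theta)^K\ \operatorname{Re}\int\hat G(\xi)\Big(\langle u,v\rangle+i\frac{\langle u,\xi\rangle}{|\xi|}\Big)^{\lfloor N|\xi|\rfloor}\frac{d\xi}{(2\pi)^d}.$$

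This is a polynomial in $u$ of degree at most $N(s'+K\eta)$, which is at most $2t$ for large $n$. The bracket has modulus at most $1$. At $u=v[h]$, its power tends to $e^{i\langle\xi,h\rangle}$. Therefore

$$N^{-d}q_v(v[h])\to G_\eta(h):=G(h)\Big(\frac{\sin(\eta|h|/2)}{\eta|h|/2}\Big)^{2K},\qquad|q_v(u)|\le\frac{CN^d}{(1+N\theta)^{2K}}. \tag{3}$$

Let $\bar q_v(u)$ be the sum of $q_v$ over the $2^K$ sign changes of $u$. Then $\bar q_v\in\mathcal P_t$.

Since $2K>d$, (3) shows that $q_v\to0$ uniformly outside any fixed neighborhood of $v$. In particular, the terms with a changed sign tend to zero uniformly on $\mathbb S_+$. Near $v$ the density $\rho$ is continuous, and (3) gives an integrable majorant in $h$. Apply Lemma A.2(b) to the part $|h|\le r$ and let $r\to\infty$. We get

$$\|\rho(v)P_v-T\bar q_v\|_1\to\rho(v)\,\|\gamma_{J(v)}-G_\eta*\gamma_{J(v)}\|_1, \tag{4}$$

and the left side is bounded uniformly over $v\in U$.

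We have $G_\eta\to G$ in $L^1$ as $\eta\to0$. By continuity and compactness, $U$ splits into finitely many Borel pieces such that, on each piece, one pair $(G,\eta)$ makes the last norm in (4) at most $\Psi(J(v),s)+\epsilon$. Use that pair on that piece.

Now output the measure with surface density

$$v\mapsto\mathbf 1_U(v)\int\bar q_v\,d\mu_x .$$

This is linear in $f_t(x)$, with coefficients that do not involve $\mu$. Its error is

$$\mu(U^c)+\int_U\|\rho(v)P_v-T\bar q_v\|_1\,dv .$$

Dominated convergence proves the second assertion of the theorem. Letting $\epsilon\to0$ and enlarging $U$ gives $\limsup\mathrm{Err}(n,t)\le\mathbb E_\mu\Psi(J(w),s)$. ∎

### A.4 Proof of Theorem 3.1: Lower Bound

Fix an interior $v=\sqrt w$ and $\eta>0$. We show that

$$\liminf e_n(v)\ge\Psi(J(v),s+\eta).$$

This suffices, by continuity of $\Psi$, Fatou's lemma and Lemma A.1.

Pass to a subsequence along which $e_n(v)$ tends to its limit inferior. Let $p_n\in\mathcal P_t$ attain $e_n(v)$, so that $\|Tp_n\|_1\le2$. We control $p_n$ with the weight

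$$W_n(u)=\prod_k(u_k/v_k)^{2m_k},\qquad m_k=\lceil\eta\sqrt n\,w_k\rceil .$$

The weighted AM–GM inequality gives $\prod_k(u_k^2/w_k)^{w_k}\le1$. Hence $W_n\le\prod_kw_k^{-1}$ on $\mathbb S$. Also $W_n(v)=1$, and $W_n(v[h])\to1$ for fixed $h$, because $\langle v,h\rangle=0$.

The polynomial $R_n=p_nW_n$ is even in each coordinate and has degree at most $D_n=N(s+\eta+o(1))$. Let $M_n=\max_{\mathbb S}|R_n|$, attained at $u_n\in\mathbb S_+$. If $M_n=0$, take $u_n=v$.

**Step 1: $u_n$ stays in a compact interior set.** This is the phenomenon of incomplete polynomials (Lorentz, 1977). Assume $M_n>0$ and fix $k$. Take a great circle through $u_n$ and the $k$th basis vector, parametrized so that the $k$th coordinate is $\sin\vartheta$. On it, $R_n$ has a zero of order at least $\ell=2m_k$ at $\vartheta=0$. Taylor's theorem and Bernstein's inequality give

$$|R_n|\le M_n\frac{(D_n|\vartheta|)^\ell}{\ell!}\le M_n\Big(\frac{eD_n|\vartheta|}{\ell}\Big)^\ell .$$

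So $\arcsin (u_n)_k\ge\ell/(eD_n)$, which is bounded away from zero.

**Step 2: a limit formula.** Let $z_n\to z$ with $z$ interior. Then, for all large $n$,

$$|p_n(z_n[h])|\le\frac{M_n}{W_n(z_n)}\,e^{C|h|}\qquad\text{whenever }z_n[h]\in\mathbb S_+. \tag{5}$$

For $|h|\le\delta N$, with $\delta$ small and fixed, this holds because $\log W_n$ is $O(N)$-Lipschitz near $z$. For larger $|h|$, apply Remez's inequality on the great circles through $z_n$. It costs a factor $e^{O(N)}=e^{O(|h|)}$.

Suppose that $p_n(z_n[h])/c_n\to\tilde p(h)$ pointwise, for scalars $c_n$ such that $M_n/(W_n(z_n)|c_n|)$ is bounded. Then, for every continuous $\varphi$ of compact support,

$$\frac{N^d}{c_n}\sum_x\varphi(Z_{z_n}(x))\,(Tp_n)(x)\to\rho(z)\int\varphi\cdot(\tilde p*\gamma_{J(z)}). \tag{6}$$

Indeed, the sum equals $\int p_n(u)\,\mathbb E_{P_u}\varphi(Z_{z_n})\,\mu(du)$. Write $u=z_n[h]$. On $|h|\le\delta N$ the density $\rho$ is bounded, and (5) and Lemma A.2(a) give both the pointwise limit and the majorant $Ce^{C|h|-c|h|^2}$. The remaining region contributes at most $CN^de^{CN-c\delta^2N^2}\to0$.

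**Step 3: $M_n=O(N^d)$.** Suppose instead that $M_n/N^d\to\infty$ along a subsequence. Take $z_n=u_n$ and $c_n=p_n(u_n)$. By Step 1 we may assume that $z_n$ converges to an interior point $z$. Since $W_n$ is bounded, $|c_n|=M_n/W_n(u_n)$ satisfies $|c_n|/N^d\to\infty$.

The functions $R_n(z_n[h])/M_n$ are bounded and uniformly Lipschitz, by Bernstein's inequality. The functions $W_n(z_n)/W_n(z_n[h])$ are locally bounded and locally uniformly Lipschitz. So a subsequence of $p_n(z_n[h])/c_n$ converges to a continuous $\tilde p$ with $\tilde p(0)=1$ and $|\tilde p(h)|\le e^{C|h|}$.

The left side of (6) tends to zero, because $\|Tp_n\|_1\le2$. Hence $\tilde p*\gamma_{J(z)}=0$. Equivalently, the two-sided Laplace transform of $\tilde p\,\gamma_{J(z)}$ vanishes. This forces $\tilde p=0$, a contradiction.

**Step 4: conclusion.** By Step 3 and Bernstein's inequality, a subsequence of $N^{-d}R_n(v[h])$ converges locally uniformly to a bounded function $G$.

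The chart maps lines into great circles, with speed $(1+o(1))/N$ on bounded sets. So on every line, $G$ is a bounded limit of trigonometric polynomials with frequencies at most $D_n/N$. The spectrum of $G$ therefore lies in the slab $|\langle\xi,a\rangle|\le s+\eta$ for every unit vector $a$. Hence it lies in the ball of radius $s+\eta$.

Since $W_n(v[h])\to1$, we also have $N^{-d}p_n(v[h])\to G(h)$. Put $F=\rho(v)\,G*\gamma_{J(v)}$ and apply (6) with $z_n=v$ and $c_n=N^d$. For $|\varphi|\le1$,

$$e_n(v)\ge\sum_x\varphi(Z_v(x))\,(P_v-Tp_n)(x)\to\int\varphi\cdot(\gamma_{J(v)}-F).$$

Taking the supremum over $\varphi$ gives $\|\gamma_{J(v)}-F\|_1\le\lim e_n(v)$. In particular $F$ is integrable, so $F\in\mathcal B_{s+\eta}$, and the claim follows. ∎

### A.5 Proof of Theorem 3.2

Take $J=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, write $\gamma=\gamma_J$, and let $Y\sim\mathcal N(0,J)$.

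**Proof of (a).** The squared Fourier transform of $\sqrt\gamma$ is proportional to the density of $Y/2$. Let $r$ be the part of $\sqrt\gamma$ with frequencies $|\xi|\le s/2$. By Plancherel's theorem and Gaussian concentration,

$$\|\sqrt\gamma-r\|_2^2=\mathbb P(|Y|>s)\le e^{-b^2/2}.$$

Now $r^2\in\mathcal B_s$, and $\|\gamma-r^2\|_1\le\|\sqrt\gamma-r\|_2\,\|\sqrt\gamma+r\|_2\le2e^{-b^2/4}$. ∎

For (b) and (c), one family of complex Gaussians supplies both the approximants and the dual witnesses. For real $\zeta$, put $a_j=2\lambda_j\zeta$ and

$$L_\zeta(h)=\prod_j\frac{\sqrt{\lambda_j/2\pi}}{1-ia_j}\exp\Big(-\frac{\lambda_jh_j^2}{2(1-ia_j)}\Big)=|L_\zeta(h)|\,e^{i\phi_h(\zeta)} .$$

The modulus $|L_\zeta|$ is the Gaussian density with variances $(1+a_j^2)/\lambda_j$. The phase is

$$\phi_h(\zeta)=\sum_j\Big(\arctan a_j-\frac{\zeta\lambda_j^2h_j^2}{1+a_j^2}\Big).$$

Let $\Delta>0$ and let $\beta(y)=\int\alpha(z)e^{izy}dz$ be smooth and compactly supported. Put $y_s=(s^2-\tau)/\Delta$ and

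$$F_\beta=\int\alpha(z)e^{-iz\tau/\Delta}L_{z/\Delta}\,dz,\qquad\omega_\beta(h)=\int\alpha(z)e^{-iz\tau/\Delta}e^{i\phi_h(z/\Delta)}\,dz .$$

**Lemma A.3.** *If $\beta$ is supported in $(-\infty,y_s]$, then $F_\beta\in\mathcal B_s$. If $\beta$ is supported in $[y_s,\infty)$, then $\int F\omega_\beta=0$ for every $F\in\mathcal B_s$.*

*Proof.* The function $F_\beta$ is integrable, since $\|L_\zeta\|_1=1$. A Gaussian integral gives

$$\hat L_\zeta(\xi)=\hat\gamma(\xi)\,e^{i\zeta|\xi|^2}\prod_j(1-ia_j)^{-1/2}=\hat\gamma(\xi)\,\mathbb E\,e^{i\zeta(|\xi|^2+|Y|^2)} .$$

So $\hat F_\beta(\xi)=\hat\gamma(\xi)\,\mathbb E\,\beta\big((|\xi|^2+|Y|^2-\tau)/\Delta\big)$, which proves the first claim.

For the second, let $F\in\mathcal B_s$ and define

$$\Gamma(\zeta)=e^{-i\zeta s^2}\int F(h)e^{i\phi_h(\zeta)}dh .$$

In each coordinate, apply the Fresnel formula $\int e^{i\xi h-ich^2/2}dh=\sqrt{2\pi/(ic)}\,e^{i\xi^2/(2c)}$ with $c=\lambda_ja_j/(1+a_j^2)$. This is legitimate because $F$ and $\hat F$ are integrable. We have

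$$\frac1{2c}=\zeta+\frac1{4\lambda_j^2\zeta},\qquad e^{i\arctan a_j}=\frac{1+ia_j}{\sqrt{1+a_j^2}} .$$

The factors $\sqrt{1+a_j^2}$ cancel. For real $\zeta\ne0$ we obtain, with a constant $c_J$,

$$\Gamma(\zeta)=c_J\,(i\zeta)^{-d/2}\prod_j(1+2i\lambda_j\zeta)\int_{|\xi|\le s}\hat F(\xi)\exp\Big(i\zeta(|\xi|^2-s^2)+\frac{i|J^{-1}\xi|^2}{4\zeta}\Big)d\xi .$$

When $\operatorname{Im}\zeta\le0$, both terms in the exponent have nonpositive real part. So $\Gamma$ extends analytically to the lower half-plane, continuously up to the boundary away from $0$, and is $O(|\zeta|^{d/2}+|\zeta|^{-d/2})$ there. On the real line, $|\Gamma|\le\|F\|_1$. By the Phragmén–Lindelöf principle, $\Gamma$ is bounded in the half-plane.

Finally, $\int F\omega_\beta=\int_{\mathbb R}H(\zeta)\Gamma(\zeta)\,d\zeta$, where

$$H(\zeta)=\frac{\Delta}{2\pi}\int\beta(y)e^{-i\Delta\zeta(y-y_s)}dy .$$

By the support condition, the entire function $H$ is $O((1+|\zeta|)^{-2})$ in the lower half-plane. So the integral vanishes by Cauchy's theorem. ∎

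The last step is the easy direction of Nehari's (1957) duality. For $\beta$ supported in $[y_s,\infty)$, it gives

$$\Psi(J,s)\ge\Big|\int\gamma\,\omega_\beta\Big|\Big/\|\omega_\beta\|_\infty . \tag{7}$$

To estimate $\omega_\beta$, put $Q=|Jh|^2$, $X=(\tau-Q)/\Delta$ and $\psi(\zeta)=\phi_h(\zeta)-\zeta(2\tau-Q)$. Under $\gamma$, the variable $Q$ has mean $\tau$ and variance $2\sigma^2\le2\tau$. Differentiating $\phi_h$ and using $a_j^2\le4\zeta^2$ gives

$$|\psi'(\zeta)|\le12\zeta^2(\tau+Q),\qquad|\psi(\zeta)|\le4|\zeta|^3(\tau+Q). \tag{8}$$

In this notation,

$$\omega_\beta=\int\alpha(z)\,e^{izX+i\psi(z/\Delta)}\,dz. \tag{9}$$

**Proof of (b).** Take $\Delta=\tau-s^2$. Then $y_s=-1$ and $\Delta\ge b\sqrt\tau\ge1$. Fix $\beta$ supported in $[-1,1]$ with $\alpha\ge0$ and $\beta(0)=\int\alpha=1$, such as the normalized autocorrelation of a bump function. Then $\|\omega_\beta\|_\infty\le1$. By (8), (9) and $\cos y\ge1-y^2/2$,

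$$\operatorname{Re}\int\gamma\,\omega_\beta\ge1-C\Big(\frac\tau{\Delta^2}+\frac{\tau^2}{\Delta^6}\Big)\ge1-\frac{2C}{b^2}.$$

Now apply (7). ∎

**Proof of (c).** Take $\Delta=\sqrt2\sigma$, so that $y_s\to y_0$. Since $\sigma^2\le\tau$, the hypothesis gives $\sigma\to\infty$. By Lyapunov's theorem, $X$ converges in law to $\mathcal N(0,1)$ under $\gamma$. Fix $\beta$ with values in $[0,1]$. By (8) and (9),

$$|\omega_\beta-\beta(X)|\le C_\beta(\tau+Q)/\Delta^3 . \tag{10}$$

The right side tends to zero in $L^1(\gamma)$, and also uniformly on $\{Q\le2\tau\}$.

On $\{Q>2\tau\}$ we have $|X|\ge Q/(2\Delta)$. Integrating (9) by parts against $e^{izX}$ gives

$$|\omega_\beta|\le\frac{C_\beta}{|X|}\Big(1+\frac Q{\Delta^3}\Big)\le C_\beta'\Big(\frac\Delta\tau+\frac1{\Delta^2}\Big)\to0 .$$

Hence $\|\omega_\beta\|_\infty\le1+o(1)$. If $\beta$ is supported in $(y_0,\infty)$, then (7) gives $\liminf\Psi\ge\int\beta\,d\Phi$.

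Next, Pinsker's inequality gives $\||L_\zeta|-\gamma\|_1\le3\zeta^2\sigma$. So $\|F_\beta-\gamma\omega_\beta\|_1\le C_\beta\sigma/\Delta^2\to0$. If $\beta$ is supported in $(-\infty,y_0)$, then Lemma A.3 and (10) give $\limsup\Psi\le1-\int\beta\,d\Phi$.

Letting $\beta$ increase to the indicator of each half-line finishes the proof. ∎

### A.6 Proof of Theorem 3.4

If $t\ge n$, then $\mathcal M_t$ contains the range of $\int P_wP_w^\top\,d\mu$. That range contains $P_w$ for $\mu$-almost every $w$, so the error is zero.

Assume now that $901\sqrt{nM}\le t<n$. We use local polynomial regression with a Jackson kernel as the weight. Extend $P_u=(Au^2)^{\otimes n}$ to $u\in\mathbb C^K$, and let $\tilde\mu$ be the law of $\sqrt w$ with independent uniform signs. Averaging over signs shows that $\int q(u)P_u\,\tilde\mu(du)\in\mathcal M_t$ for every polynomial $q$ of degree at most $2t$.

**Local approximation.** For $c,u\in\mathbb S$, let $E_c(u)$ be $P_u$ minus its Taylor polynomial of degree $M-1$ at $c$. Put $a=\sqrt{n/M}\,|u-c|$ and $b=\max(a,a^2)$. For complex $\zeta$ with $|\zeta|=1/b$,

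$$\|P_{c+\zeta(u-c)}\|_1\le|c+\zeta(u-c)|^{2n}=\big(1+(|\zeta|^2-\operatorname{Re}\zeta)|u-c|^2\big)^n\le e^{2M}.$$

By Cauchy's estimate, the $j$th Taylor term has norm at most $e^{2M}b^j$. If $b\le1/2$, sum the terms with $j\ge M$. Otherwise, sum those with $j<M$ and add $\|P_u\|_1=1$. In both cases

$$\|E_c(u)\|_1\le3(2e^2b)^M. \tag{11}$$

**The weight.** Let $m=\lceil600\sqrt{n/M}\rceil$, and let $\theta$ be the angle between $u$ and $c$. Take $k_c(u)$ proportional to $S_m(\theta)^{3M}$, normalized so that $\mathbb E_c\,k_c(u)=1$ for $c$ uniform on $\mathbb S$. The angle has density proportional to $\sin^{K-2}\theta$. Since $K\le M$,

$$\mathbb E_c\,k_c(u)|u-c|^{4M}\le\frac{\int_0^\infty\min\{1,\pi/(m\theta)\}^{6M}\theta^{4M+K-2}d\theta}{\int_0^{1/m}0.9^{3M}(\theta/2)^{K-2}d\theta}\le\Big(\frac{4\pi^5}{0.9^3m^4}\Big)^M\le\Big(\frac7m\Big)^{4M}.$$

With Jensen's inequality, this gives

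$$\mathbb E_c\,k_c(u)\,b^{2M}\le2(7/600)^{2M}. \tag{12}$$

**Projection.** Fix $c$ and put $\nu=k_c\tilde\mu$. Let $\Pi(v,u)$ be the kernel of the orthogonal projection in $L^2(\nu)$ onto polynomials of degree less than $M$. Its trace satisfies $\int\Pi(v,v)\,d\nu\le\binom{M-1+K}{K}\le4^M$.

The polynomial $\Pi(v,\cdot)k_c$ has degree at most $M+3M(m-1)\le2t$. So $\int\Pi(v,u)P_u\,\nu(du)\in\mathcal M_t$. The projection fixes the Taylor polynomial. Hence, for $\nu$-almost every $v$,

$$e_n(v)\le\|E_c(v)\|_1+\int|\Pi(v,u)|\,\|E_c(u)\|_1\,\nu(du).$$

Since $\int\Pi(v,u)^2\nu(du)=\Pi(v,v)$, the Cauchy–Schwarz inequality gives

$$\int e_nk_c\,d\tilde\mu\le(1+2^M)\Big(\int k_c\,d\tilde\mu\Big)^{1/2}\Big(\int\|E_c\|_1^2\,k_c\,d\tilde\mu\Big)^{1/2}.$$

Average over $c$ and apply Cauchy–Schwarz once more. By Lemma A.1, (11) and (12),

$$\mathrm{Err}(n,t)\le(1+2^M)\cdot3\sqrt2\,(14e^2/600)^M\le9e^{-M}.\qquad∎$$

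## B Omitted Proofs in Section 4

*Proof of Theorem 4.1.* The minimizer of the square loss is the conditional probability of a positive pair. As in Tosh et al. (2021a), Bayes' rule gives

$$g(x,l)=\frac{\mathbb P(l\mid x)}{\mathbb P(l)}=\frac{f_t(x)_l}{\mathbb P(l)}.$$

So every landmark representation is linear in $f_t$, and its error is at least $\mathrm{Err}(n,t)$.

For the $K$ chosen words $i$, the forms $(Aw)_i$ are a basis of the linear forms in $w$. Their monomials of degree $t$ are the functions $\mathbb P(l\mid w)$. These span $\mathcal P_t$, because $\sum_kw_k=1$. A discarded landmark has $\mathbb P(l\mid w)=0$ almost surely, so it contributes nothing to any posterior mean. Hence $f_t$ is also linear in the landmark representation, and the two best errors agree. ∎
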